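# Goodhart's law under every coupling: exact worst-case bounds and sharp tail thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goodhart's law warns that optimising a proxy metric $M=G+\xi$ may fail to improve the goal $G$. Majka and El-Mhamdi proved that if $G$ has a regularly varying tail of index $1/\gamma$ and the discrepancy $\xi$ has exponential tails, then $\mathbb E[G\mid M>m]\ge m+o(m)$, whatever their dependence. We determine the exact worst case of $\mathbb E[G\mid M>m]$ over all couplings, at every threshold and with no assumption on the shape of the tails. This yields a necessary and sufficient condition on the marginals for the goal to diverge under every coupling. For a regularly varying goal with $\gamma<1$, the expected goal is equivalent to $m/(1-\gamma)$ under every coupling if and only if the tail of $|\xi|$ is negligible against that of $G$. The conditional correlation then tends to one whenever it is defined, which answers their question on the benign Goodhart's law. We also find sharp thresholds for the weak and strong laws when both variables are heavy tailed, and when both are Gaussian.

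## 1 Introduction

Goodhart's observation on monetary targets [Goo75], best known in Strathern's wording [Str97], has recently become a statement about tails of distributions [EH24, KTG24]. The proxy is written as goal plus discrepancy, and optimisation is modelled by conditioning on a large proxy. Most results of this kind take the two terms to be independent.

The main theorem of Majka and El-Mhamdi [ME25, Theorem 4.1] allows any dependence. It shows that $\mathbb E[G\mid M>m]\ge m+o(m)$ when $G$ is regularly varying and both tails of $\xi$ decay exponentially. It leaves open the true growth rate, the necessity of the hypotheses, and whether the proxy stays correlated with the goal.

Our contributions are as follows.

- We compute the worst case of $\mathbb E[G\mid M>m]$ over all couplings of two given marginals.
- We characterise the marginals for which any prescribed lower bound, including that of [ME25], eventually holds under every coupling.
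- For a heavy tailed goal, we obtain the exact growth rate under a necessary and sufficient condition, and we rule out the benign law.
- We locate the onset of the weak and strong laws for heavy tailed discrepancies and for Gaussian marginals.

**Paper structure.** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 gives an overview, then the statements with proof sketches. Section 5 discusses what remains open. Complete proofs are in the Appendix.

## 2 Related Work

**Formalisations under independence.** El-Mhamdi and Hoang [EH24] study this model for several families of laws. For independent power laws with a lighter discrepancy, they show that the correlation tends to one. Kwa, Thomas and Garriga-Alonso [KTG24] show that an independent subexponential discrepancy cancels all gains if its tail dominates that of the goal by a factor $t^p$ with $p>1$. Both papers also give dependent examples in which optimisation fails.

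**Independence-free formalisations.** The closest work is [ME25], whose setting and terminology we adopt. Besides the theorem above, it treats jointly Gaussian pairs and one coupling of an exponential goal with a Pareto discrepancy.

**Bounds with given marginals.** The range of $\mathbb P(G+\xi>m)$ over couplings is due to Makarov [Mak81] and Rüschendorf [Rüs82]. Kaji and Cao [KC23, Theorem 3] extend it to subgroups defined by the rank of one variable. Up to notation, our functions $A_m(t)$ and $B_m(t)$ are their bounds, which they prove sharp one $t$ at a time. Our new step is to approach them simultaneously, on both sides of a given level. Related constructions of extremal sub-measures appear in [NW22]. The linearisation of a ratio is Dinkelbach's device [Din67].

Chen, Furman and Lin [CFL25] bound the same conditional mean with the threshold placed at a fixed quantile of the sum. They note that their general lower bound need not be sharp, and they state that the countermonotone coupling is the minimiser for two risks. No such statement holds in our setting (see Section 4.6).

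**Tail asymptotics.** It is classical that a summand with negligible tails does not change a regularly varying tail [JM06]. Asymptotics of conditional means under a specified tail dependence are in [AFTV11]. Linear programming duality over tail dependence structures is used in [YSC19], and Baire category arguments for copulas in [DFT15]. We borrow both methods.

## 3 Model

The goal $G$ has law $\mu$, the discrepancy $\xi$ has law $\nu$, and the proxy is $M=G+\xi$. Atoms are allowed. We write $S(t)=\mathbb P(G>t)$ and $\mathbb E[X;E]=\mathbb E[X\mathbf 1_E]$. Unless stated otherwise, we assume

$$G\text{ is unbounded above},\qquad \mathbb E G_+<\infty,\qquad \min(\mathbb EG_-,\mathbb E\xi_+)<\infty .$$

Since $G_-\le(\xi-m)_+$ on $\{M>m\}$, the goal is integrable on this event.

Let $\Pi$ be the set of couplings of $\mu$ and $\nu$. Let $\Pi_\infty$ be the subset where $M$ is unbounded above, so that the limit $m\to\infty$ makes sense. Define

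$$e_\pi(m)=\mathbb E_\pi[G\mid M>m],\qquad L(m)=\inf_\pi e_\pi(m),\qquad U(m)=\sup_\pi e_\pi(m),$$

where $\pi$ ranges over the couplings with $\mathbb P_\pi(M>m)>0$. For $\pi\in\Pi_\infty$, the outcomes of [ME25] take the following form.

| Outcome | Behaviour as $m\to\infty$ |
|---|---|
| No Goodhart | $e_\pi(m)\to\infty$, and $\operatorname{Corr}(G,M\mid M>m)$ is eventually positive |
| Benign | $e_\pi(m)\to\infty$, and $\operatorname{Corr}(G,M\mid M>m)\to0$ |
| Weak | $\limsup e_\pi(m)<\infty$ |
| Strong | $e_\pi(m)\to\operatorname{ess\,inf}G$ |

We call $G$ *heavy tailed with index* $\alpha=1/\gamma$ if $S(xt)/S(t)\to x^{-\alpha}$ as $t\to\infty$, for all $x>0$. We also set

$$Q(u)=\inf\{t:S(t)\le u\},\qquad \operatorname{ES}(p)=\frac1p\int_0^pQ(u)\,du,\qquad \operatorname{ES}(0)=\infty.$$

## 4 Results

### 4.1 Overview

The first two theorems apply to all marginals of Section 3. The other four give explicit answers for particular tails.

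| Goal | Discrepancy | [ME25] | This paper |
|---|---|---|---|
| Any | Any | Not treated | Exact worst case and criterion for divergence (Theorems 1, 2) |
| Heavy | Lighter | $e_\pi(m)\ge m+o(m)$ for exponential tails | $e_\pi(m)\sim m/(1-\gamma)$ under an optimal condition; never benign (Theorem 3) |
| Heavy | Comparable | Not treated | Exact constant; threshold for the weak and strong laws (Theorem 4) |
| Heavy, bounded below | Any right tail | Light tails only | Exact conditions for divergence and for the weak and strong laws (Theorem 5) |
| Gaussian | Gaussian | Jointly Gaussian case | Divergence under every coupling iff $\operatorname{Var}G>4\operatorname{Var}\xi$ (Theorem 6) |

### 4.2 Arbitrary goal and arbitrary discrepancy

The following functions depend only on the marginals:

$$D_m(s)=\mathbb P(G>s)-\mathbb P(\xi<m-s),\qquad A_m(t)=\sup_{s\ge t}D_m(s),\qquad p_m=\sup_sD_m(s),$$

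$$B_m(t)=\inf_{s\le t}\big[\mathbb P(\xi>m-s)+\mathbb P(s<G\le t)\big],$$

$$\Psi_m(\lambda)=\int_\lambda^\infty A_m(t)\,dt-\int_{-\infty}^\lambda B_m(t)\,dt .$$

Here $A_m(t)$ is the mass of goals above $t$ that must be selected by the event $\{M>m\}$. Likewise, $B_m(t)$ is the mass of goals up to $t$ that can be selected. We have $0\le A_m\le S$ and $0\le B_m(t)\le\min\{\mathbb P(G\le t),\mathbb P(\xi>m-t)\}$. Hence $\Psi_m$ is finite, continuous and nonincreasing.

**Theorem 1.** *For all real $m$ and $\lambda$,*

$$\inf_{\pi\in\Pi}\mathbb E_\pi[G-\lambda;M>m]=\Psi_m(\lambda).$$

*Consequently, with $\sup\emptyset=-\infty$,*

$$L(m)=\sup\{\lambda:\Psi_m(\lambda)\ge0\}.$$

*Moreover, $U(m)=\operatorname{ES}(p_m)$.*

*Proof sketch.* Both $B_m$ and $S-A_m$ define sub-measures of $\mu$. Below $\lambda$, we match the first with the largest discrepancies. Above $\lambda$, we match the second with the smallest ones. The two matchings never compete for the same mass. See Appendix A.2.

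The worst coupling depends on $m$, whereas Goodhart's law concerns one fixed coupling. The next theorem closes this gap.

**Theorem 2.** *For any function $f:\mathbb R\to\mathbb R$, the following are equivalent.*

1. *Every $\pi\in\Pi_\infty$ satisfies $e_\pi(m)\ge f(m)$ for all $m$ beyond some $m_0(\pi)$.*
2. *$\Psi_m(f(m))\ge0$ for all large $m$.*

*When they fail, the couplings with $e_\pi(m)<f(m)$ for arbitrarily large $m$ form a dense $G_\delta$ subset of $\Pi$ in total variation. Similarly, every $\pi\in\Pi_\infty$ satisfies $e_\pi\le f$ eventually if and only if $U\le f$ eventually.*

*Proof sketch.* A small change turns any coupling into a nearly worst one at a distant threshold. Baire's theorem produces one coupling that is nearly worst infinitely often. See Appendix A.3.

This gives the exact range of validity of the conclusions of [ME25]:

- The goal diverges under every $\pi\in\Pi_\infty$ if and only if, for each $\lambda$, $\Psi_m(\lambda)\ge0$ for large $m$.
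- The bound $e_\pi(m)\ge m+o(m)$ holds under every $\pi\in\Pi_\infty$ if and only if, for each $k<1$, $\Psi_m(km)\ge0$ for large $m$.

### 4.3 Heavy tailed goal and lighter discrepancy

**Theorem 3.** *Let $G$ be heavy tailed with index $\alpha=1/\gamma>1$. The following are equivalent.*

- *(a) $\mathbb P(|\xi|>t)=o(S(t))$.*
- *(b) $L(m)\sim U(m)\sim m/(1-\gamma)$.*
- *(c) $e_\pi(m)\sim m/(1-\gamma)$ for every $\pi\in\Pi_\infty$.*

*Under these conditions, $\Pi_\infty=\Pi$. If also $\mathbb EG_+^2<\infty$, then*

$$\inf_{\pi\in\Pi}\operatorname{Corr}_\pi(G,M\mid M>m)\longrightarrow1 .$$

*The error in this limit is $O(m^{-2}\log^2m)$ when both tails of $\xi$ decay exponentially.*

*Proof sketch.* Under (a), the events $\{M>m\}$ and $\{G>m\}$ differ by a negligible set, on which $|G-m|\le|\xi|$. Conversely, the independent coupling detects a right tail that is too heavy, and $U$ detects a left tail that is too heavy. See Appendix A.4.

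The theorem of [ME25] also allows $\gamma\ge1$. Under its hypotheses, we then obtain $L(m)/m\to\infty$, with $e_\pi\equiv\infty$ if $\mathbb EG_+=\infty$. If $\mathbb EG_+^2=\infty$, the conditional variance is infinite and the correlation is undefined. Both facts are proved in Appendix A.4.

This answers the question raised after [ME25, Theorem 4.1]: **in that setting the benign law never occurs**. Whenever the correlation is defined, the outcome is "no Goodhart".

### 4.4 Heavy tailed goal and comparable discrepancy

Let $G$ be heavy tailed with index $\alpha=1/\gamma>1$, and suppose that

$$\frac{\mathbb P(\xi>t)}{S(t)}\to r,\qquad \frac{\mathbb P(\xi<-t)}{S(t)}\to c,\qquad \frac{\mathbb P(G<-t)}{S(t)}\to d,\tag{1}$$

with $r,d\in[0,\infty)$ and $c\in[0,1)$. At $c=1$, the discrepancy could be $-G$.

Set $\Delta(v)=v^{-\alpha}-c(v-1)^{-\alpha}$ for $v>1$, $\Delta(v)=r(1-v)^{-\alpha}-d|v|^{-\alpha}$ for $v<0$, and $\Delta=0$ on $[0,1]$. Define

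$$a(u)=\sup_{v\ge u}\Delta(v),\qquad b(u)=\begin{cases}\min\{d|u|^{-\alpha},\,r(1-u)^{-\alpha}\},&u<0,\\[2pt] \displaystyle\inf_{0<v<\min(u,1)}\big[r(1-v)^{-\alpha}+v^{-\alpha}\big]-u^{-\alpha},&u>0.\end{cases}$$

Let $\Gamma$ be the greatest convex minorant on $[0,\infty)$ of $\phi(z)=(1-z^\gamma)_+^{\alpha-1}$. For $\alpha\ge2$, the function $\phi$ is convex and $\Gamma=\phi$. Finally, let

$$\Lambda(r,d)=\max_{0\le w\le d^\gamma}w\,(r^\gamma-w)_+^{\alpha-1}.$$

The maximum is attained at $w=\min(d^\gamma,\gamma r^\gamma)$.

**Theorem 4.** *Under (1), $\Pi_\infty=\Pi$ and the following hold.*

1. *$L(m)/m\to\kappa$, where $\kappa$ is the unique solution of $\int_\kappa^\infty a=\int_{-\infty}^\kappa b$. Some coupling has $\liminf e_\pi(m)/m=\kappa$.*
2. *If $\Lambda(r,d)<\Gamma(c)$, every coupling has $\limsup e_\pi(m)/m>0$. The weak and strong laws are impossible.*
3. *If $\Lambda(r,d)>\Gamma(c)$, some coupling has $\limsup e_\pi(m)/m<0$, and so exhibits the strong law.*

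*Proof sketch.* Part 1 is the scaling limit of Theorem 1. For part 2, we average over many thresholds and apply a pointwise inequality whose other side involves only the marginals. For part 3, we match quantiles along the equality cases of that inequality. See Appendix A.5.

If $r=0$, then $b$ vanishes below $1$, so $\kappa>1$. The bound of [ME25] therefore survives a left tail of $\xi$ that is any fraction $c<1$ of the tail of $G$.

**Example.** Let $G$ follow a Student law with two degrees of freedom, and let $\xi$ have the law of $sG$, with $0<s<1$. Then $\alpha=2$, $d=1$ and $r=c=s^2$. With $\theta=s^{2/3}$, the maximum of $\Delta$ on $(1,\infty)$ is $(1-\theta)^3$, attained at $1/(1-\theta)$. Hence

$$\int_0^\infty a-\int_{-\infty}^0b=(1-\theta)^2(2+\theta)-\theta^3=2-3\theta,\qquad \Lambda=\frac{s^2}4,\qquad\Gamma=1-s .$$

There are three regimes.

- For $s<(2/3)^{3/2}\approx0.544$, the goal diverges under every coupling.
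- For $s>2\sqrt2-2\approx0.828$, some coupling exhibits the strong law.
- Strictly in between, no coupling exhibits the weak or strong law. Yet some coupling has $\liminf e_\pi=-\infty$ and $\limsup e_\pi=+\infty$.

### 4.5 Heavy tailed goal bounded below

When the goal is bounded below, the right tail of the discrepancy can be arbitrary.

**Theorem 5.** *Let $G$ be bounded below and heavy tailed with index $\alpha>1$. Assume that $\limsup\mathbb P(\xi<-t)/S(t)<1$, and set*

$$R(m)=\frac{\mathbb P(\xi>m)}{m\,\mathbb P(G>m)} .$$

*Then $\Pi_\infty=\Pi$, and:*

1. *$e_\pi(m)\to\infty$ under every coupling if and only if $R(m)\to0$;*
2. *some coupling exhibits the weak law if and only if $\liminf R(m)>0$;*
3. *some coupling exhibits the strong law if and only if $R(m)\to\infty$.*

*Proof sketch.* Under any coupling, large goals contribute an amount of order $mS(m)$ to $\mathbb E[G;M>m]$. They can be diluted by bounded goals of mass about $\mathbb P(\xi>m)$, and the countermonotone coupling does so. See Appendix A.6.

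For instance, if $\mathbb P(\xi>t)\asymp t^{-\beta}$ and $S(t)\asymp t^{-\alpha}$, the goal diverges under every coupling exactly when $\beta>\alpha-1$. The discrepancy may thus be strictly heavier than the goal.

### 4.6 Gaussian goal and Gaussian discrepancy

**Theorem 6.** *Let $\mu=\mathcal N(0,\sigma^2)$ and $\nu=\mathcal N(0,\tau^2)$, with $\sigma,\tau>0$. If $\tau<\sigma$, then*

$$\frac{L(m)}m\longrightarrow\frac{\sigma-2\tau}{\sigma-\tau}.$$

*If $\sigma>2\tau$, the goal diverges under every coupling. If $\sigma=2\tau$, some coupling exhibits the weak law. If $\sigma<2\tau$, some coupling exhibits the strong law.*

*Proof sketch.* Theorem 1 gives the lower bound. For the upper bound, we hide large goals with the left tail of $\xi$ and promote poor goals with its right tail. See Appendix A.7.

For jointly Gaussian pairs, [ME25] finds the benign law as soon as $\sigma>\tau$. For $\tau<\sigma\le2\tau$, that conclusion therefore depends on the Gaussian copula. The countermonotone coupling is far from worst here: it makes $G$ an increasing function of $M$.

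## 5 Discussion

Theorems 1 and 2 reduce any eventual lower bound on the expected goal, valid under all couplings, to a computation on the two marginals. For heavy tailed goals, such guarantees extend well beyond light tailed discrepancies. Three directions remain.

**Oscillating outcomes.** The Student example shows that the four outcomes are not exhaustive, even for smooth marginals. Excluding the weak and strong laws does not ensure that the goal diverges.

**Weak and strong laws in general.** Our criterion for divergence covers all marginals of Section 3. Our criteria for the weak and strong laws cover only the classes of Theorems 4 to 6, and we do not settle the boundary $\Lambda=\Gamma$.

**Partial knowledge of the coupling.** By Theorem 2, when a guarantee fails, the couplings that violate it are dense in total variation. An estimate of the joint law in that distance cannot restore the guarantee. It would be useful to know which constraints on tail dependence can.

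## A Appendix

### A.1 Preliminaries

Suppose a measure on $\mathbb R^2$ has marginals dominated by two measures of equal finite mass. We *complete* it by adding the normalised product of the two unused parts. The result has exactly those two measures as marginals.

We use the following standard facts [BGT87, Section 1.5] for $G$ heavy tailed with index $\alpha=1/\gamma$.

- **(F1)** $S(xm)/S(m)\to x^{-\alpha}$ uniformly on $x\ge\varepsilon$, for every $\varepsilon>0$.
- **(F2)** If $\alpha>1$, then $\int_m^\infty S\sim mS(m)/(\alpha-1)$, so $\mathbb E[G;G>m]\sim mS(m)/(1-\gamma)$. If $\alpha=1$, then $mS(m)=o(\int_m^\infty S)$.
- **(F3)** For $x>0$, $Q(xu)/Q(u)\to x^{-\gamma}$ as $u\to0$, and $Q(xS(m))\sim x^{-\gamma}m$. If $\alpha>1$, then $\operatorname{ES}(xS(m))\sim x^{-\gamma}m/(1-\gamma)$. If $\mathbb P(X>t)/S(t)\to k\in[0,\infty)$, the upper quantile function $Q_X$ of $X$ satisfies $Q_X(u)/Q(u)\to k^\gamma$.

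We also use the identity $D_m(s)=\mathbb P(\xi\ge m-s)-\mathbb P(G\le s)$.

### A.2 Proof of Theorem 1

Fix $m$, drop it from the subscripts, and put $Y=m-\xi$, so that $\{M>m\}=\{G>Y\}$. Under any coupling,

$$\mathbb E[G-\lambda;G>Y]=\int_\lambda^\infty\mathbb P(G>t,G>Y)\,dt-\int_{-\infty}^\lambda\mathbb P(G\le t,G>Y)\,dt.\tag{2}$$

**Lower bound.** For $s\ge t$,

$$\mathbb P(G>t,G>Y)\ge\mathbb P(G>s,Y\le s)\ge D(s).$$

For $s\le t$, the event $\{Y<G\le t\}$ is contained in $\{Y<s\}\cup\{s<G\le t\}$. Therefore

$$\mathbb P(G>t,M>m)\ge A(t),\qquad\mathbb P(G\le t,M>m)\le B(t),\tag{3}$$

and (2) is at least $\Psi(\lambda)$.

**Two sub-measures.** Let

$$C(t)=S(t)-A(t)=\inf_{s\ge t}\big[\mu(t,s]+\mathbb P(Y>s)\big].$$

Taking $s=t$ gives $B(t)\le\mathbb P(Y<t)$ and $C(t)\le\mathbb P(Y>t)$. We claim that for $t<t'$,

$$0\le B(t')-B(t)\le\mu(t,t'],\qquad0\le C(t)-C(t')\le\mu(t,t'].\tag{4}$$

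The upper bounds follow by restricting the infimum to $s\le t$ in $B(t')$, and to $s\ge t'$ in $C(t)$.

For the first lower bound, consider the term of index $s$ in $B(t')$. If $s\le t$, it is at least the term of the same index in $B(t)$. If $s>t$, it is at least $\mathbb P(Y<t)\ge B(t)$. Similarly, the term of index $s$ in $C(t)$ is at least the corresponding term of $C(t')$ if $s\ge t'$, and at least $\mathbb P(Y>t')\ge C(t')$ otherwise. This proves (4).

Thus $B$ and $C$ are monotone and right-continuous, with $B(-\infty)=C(\infty)=0$. By (4), there are measures $\mu_0\le\mu|_{(-\infty,\lambda]}$ and $\mu_1\le\mu|_{(\lambda,\infty)}$ such that

$$\mu_0(-\infty,t]=B(t)\quad(t\le\lambda),\qquad\mu_1(t,\infty)=C(t)\quad(t\ge\lambda).$$

Their masses $b_0,b_1$ satisfy $b_0+b_1\le1$. For every real $t$,

$$\mu_0(-\infty,t]\le\mathbb P(Y<t),\qquad\mu_1(t,\infty)\le\mathbb P(Y>t).\tag{5}$$

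**The coupling.** Define

$$y(u)=\inf\{t:\mathbb P(Y\le t)\ge u\},$$

$$q_0(u)=\inf\{t:\mu_0(-\infty,t]\ge u\},\qquad q_1(u)=\inf\{t:\mu_1(t,\infty)\le u\}.$$

Fix $\varepsilon>0$. With $u$ carrying Lebesgue measure, form the pairs

$$(G,Y)=(q_0(u),y(u-\varepsilon))\quad(\varepsilon<u<b_0),$$

$$(G,Y)=(q_1(u),y(1-u))\quad(0<u<b_1).$$

The two families use disjoint ranks of $Y$, since $b_0+b_1\le1$. They also use disjoint parts of $\mu$. So they can be completed to a coupling.

By (5), $\mathbb P(Y<q_0(u))\ge u>u-\varepsilon$, so $G>Y$ throughout the first family. Also by (5), $q_1(u)\le y(1-u)$, so $G\le Y$ throughout the second. Hence

$$\mathbb P(G\le t,G>Y)\ge(B(t)-\varepsilon)_+\quad(t\le\lambda),$$

$$\mathbb P(G>t,G>Y)\le S(t)-C(t)=A(t)\quad(t\ge\lambda).$$

Insert these in (2) and let $\varepsilon\downarrow0$. By monotone convergence, the infimum is $\Psi(\lambda)$.

Now $\mathbb E_\pi[G-\lambda;M>m]<0$ holds exactly when $\mathbb P_\pi(M>m)>0$ and $e_\pi(m)<\lambda$. So $L(m)<\lambda$ if and only if $\Psi(\lambda)<0$. This is the formula for $L$.

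**Best case.** This part uses the coupling of [Mak81, Rüs82]. By (3), $\mathbb P(M>m)\ge p$. The mean of $G$ on an event of probability $p'$ is at most $\operatorname{ES}(p')$, and $\operatorname{ES}$ is nonincreasing. So $U(m)\le\operatorname{ES}(p)$.

For a positive $p'\in[p,1]$, pair $G=Q(u+p')$ with $Y=y(1-u)$ for $0<u<1-p'$, and complete. Since $S(t)\le\mathbb P(Y>t)+p$, these pairs have $G\le Y$. Only the top mass $p'$ of $\mu$ can then be selected.

If $p>0$, take $p'=p$. All of this mass is selected by (3), so $e_\pi(m)=\operatorname{ES}(p)$. If $p=0$, the product part still charges $\{G>Y\}$, because $G$ is unbounded. Then $e_\pi(m)\ge Q(p')\to\infty$ as $p'\downarrow0$. ∎

### A.3 Proof of Theorem 2

By Theorem 1, statement 2 says that $L\ge f$ eventually, which implies statement 1. Suppose now that $L(m)<f(m)$ for arbitrarily large $m$.

The set $\Pi$ is complete in total variation. Let

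$$O_n=\{\pi\in\Pi:\mathbb E_\pi[G-f(m);M>m]<0\text{ for some }m>n\}.$$

**$O_n$ is open.** The variable $|G|\mathbf 1_{M>m}$ is bounded both by $|G|$ and by $G_++(\xi-m)_+$. As the marginals are fixed, one of these bounds is uniformly integrable over $\Pi$. By truncation, each map $\pi\mapsto\mathbb E_\pi[G-f(m);M>m]$ is continuous.

**$O_n$ is dense.** Fix $\pi\in\Pi$. Choose $m>n$ with $L(m)<f(m)$, and $\pi^*$ with $e_{\pi^*}(m)<f(m)$. Set

$$K=(-\infty,m/2]^2,\qquad\delta=\mathbb P(G>m/2)+\mathbb P(\xi>m/2).$$

The marginals of $\pi^*|_K$ are $h_1\mu$ and $h_2\nu$, with $0\le h_i\le1$. Each has mass at least $1-\delta$.

Consider the measure $\rho=h_1(g)h_2(x)\,\pi(dg,dx)$. Its marginals are dominated by $h_1\mu$ and $h_2\nu$. Its mass is at least $1-2\delta$, because $h_1h_2\ge h_1+h_2-1$. Complete it to a measure $\rho'$ with marginals $h_1\mu$ and $h_2\nu$. Then $\rho'$ is carried by $K$.

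The measure $\pi'=\rho'+\pi^*|_{K^c}$ belongs to $\Pi$. It agrees with $\pi^*$ on $\{M>m\}\subset K^c$, so $\pi'\in O_n$. Both $\pi$ and $\pi'$ dominate $\rho$, so their distance is at most $2\delta$. This is arbitrarily small for large $m$.

By Baire's theorem, $\bigcap_nO_n$ is a dense $G_\delta$. It consists exactly of the couplings in $\Pi_\infty$ with $e_\pi(m)<f(m)$ for arbitrarily large $m$. Reversing the inequalities proves the statement on $U$. ∎

### A.4 Proof of Theorem 3

Theorem 2 with $f(m)=km$, for $k$ on either side of $1/(1-\gamma)$, shows that (b) and (c) are equivalent.

**(a) implies (b).** All estimates here are uniform in $\pi$. Let $W$ be the symmetric difference of $\{M>m\}$ and $\{G>m\}$. For each $\varepsilon>0$,

$$W\subset\{|G-m|\le\varepsilon m\}\cup\{|\xi|>\varepsilon m\}.$$

So $\mathbb P(W)=o(S(m))$ and $\mathbb P(M>m)\sim S(m)$. In particular, $\Pi_\infty=\Pi$.

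Put $I(m)=\int_m^\infty S\ge mS(2m)$. On $W$ we have $|G-m|\le|\xi|$, so

$$\big|\mathbb E[G-m;M>m]-I(m)\big|\le m\,\mathbb P(W)+\int_m^\infty\mathbb P(|\xi|>t)\,dt=o(I(m)).$$

Therefore

$$e_\pi(m)-m\sim I(m)/S(m),\tag{6}$$

and (F2) gives (b).

**(b) implies (a), right tail.** Take the independent coupling and $\lambda=e_\pi(m)\sim m/(1-\gamma)$. Then $\mathbb E[G-\lambda;M>m]=0$, while $\mathbb E[G-\lambda;G>m]=o(mS(m))$ by (F2). Subtracting gives

$$\mathbb E[\lambda-G;G\le m,M>m]=o(mS(m))-\mathbb E[G-\lambda;G>m,M\le m].$$

By independence, the last expectation is at most, in absolute value,

$$\mathbb E[G+\lambda;m<G\le(1+\varepsilon)m]+\mathbb P(\xi<-\varepsilon m)\,\mathbb E[G+\lambda;G>m].$$

This is $(O(\varepsilon)+o(1))\,mS(m)$, so the left side is $o(mS(m))$. But the left side is at least $(\lambda-m)\,\mathbb P(0<G\le m)\,\mathbb P(\xi>m)$. Hence $\mathbb P(\xi>m)=o(S(m))$.

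**(b) implies (a), left tail.** We have $\operatorname{ES}(p_m)=U(m)\sim m/(1-\gamma)$. By (F3) and the monotonicity of $\operatorname{ES}$, this forces $p_m\sim S(m)$.

Suppose that $\mathbb P(\xi<-m)\ge\delta S(m)$ along a sequence $m\to\infty$, with $\delta>0$. Along it,

$$D_m(s)\le\begin{cases}\mathbb P(\xi\ge\varepsilon m)=o(S(m)),&s\le(1-\varepsilon)m,\\ S((1-\varepsilon)m)-\delta S(m),&(1-\varepsilon)m<s\le2m,\\ S(2m),&s>2m.\end{cases}$$

For small $\varepsilon$, this gives $\limsup p_m/S(m)<1$ along the sequence, a contradiction.

**Correlation.** Assume $\mathbb EG_+^2<\infty$, so that $\alpha\ge2$. Let $J(m)=\int_m^\infty tS(t)\,dt$. We have $J(m)\ge m^2S(2m)$, and $J(\varepsilon m)\le J(m)+m^2S(\varepsilon m)$ for $\varepsilon<1$. Hence $J(xm)\asymp J(m)$ for each fixed $x>0$.

For any $y>0$,

$$\mathbb E[\xi^2;M>m]\le y^2\,\mathbb P(M>m)+2\int_y^\infty t\,\mathbb P(|\xi|>t)\,dt.\tag{7}$$

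Taking $y=\varepsilon m$ and then $\varepsilon\downarrow0$ shows that the left side is $o(J(m))$.

For large $m$, we have $e_\pi(m)\le3m$ by (b). We also have $A_m(t)\ge S(t)-\mathbb P(\xi<-t/2)\ge S(t)/2$ for $t\ge6m$. By (3),

$$\mathbb P(M>m)\operatorname{Var}(G\mid M>m)\ge\mathbb E[(G-3m)_+^2;M>m]\ge\int_{6m}^\infty tA_m(t)\,dt\ge\tfrac12J(6m).$$

So the ratio $\eta=\operatorname{Var}(\xi\mid M>m)/\operatorname{Var}(G\mid M>m)$ tends to $0$ uniformly. When $\eta<1$, the angle between the centred variables $G$ and $G+\xi$ is acute, with sine at most $\sqrt\eta$. The correlation is therefore at least $\sqrt{1-\eta}$.

For exponential tails, take $y=K\log m$ in (7), with $K$ large. This gives $\eta=O(m^{-2}\log^2m)$.

**Remaining cases.** Assume (a), for any $\alpha>0$. For fixed $m$, (3) gives $\mathbb P(G>t,M>m)\sim S(t)$ as $t\to\infty$. So every infinite moment of $G_+$ stays infinite after conditioning. Under the hypotheses of [ME25], $G_-\le(\xi-m)_+$ is integrable on $\{M>m\}$. Thus $e_\pi\equiv\infty$ if $\mathbb EG_+=\infty$. If $\alpha=1$ and $\mathbb EG_+<\infty$, the proof of (6) is unchanged, and (F2) gives $L(m)/m\to\infty$. ∎

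### A.5 Proof of Theorem 4

**Part 1.** Fix $u\notin\{0,1\}$ and a small $\varepsilon<\min(|u|,|u-1|)$. We first show that

$$A_m(mu)/S(m)\to a(u),\qquad B_m(mu)/S(m)\to b(u).\tag{8}$$

By (F1) and (1), the function $v\mapsto D_m(mv)/S(m)$ behaves as follows.

- It converges uniformly to $\Delta$ outside $(-\varepsilon,1+\varepsilon)$.
- It is eventually negative on $[\varepsilon,1-\varepsilon]$.
- On $[-\varepsilon,\varepsilon]$, it exceeds its value at $-\varepsilon$ by at most $\mathbb P(|\xi-m|\le\varepsilon m)/S(m)=O(\varepsilon)+o(1)$.
- On $[1-\varepsilon,1+\varepsilon]$, it exceeds its value at $1+\varepsilon$ by at most $\mathbb P(|G-m|\le\varepsilon m)/S(m)=O(\varepsilon)+o(1)$.

This proves the first limit. Since $c<1$, we have $a>0$ everywhere, so $\Pi_\infty=\Pi$ by (3).

Next, $B_m(mu)/S(m)=\inf_{v\le u}H_m(v)$, where

$$H_m(v)=\frac{\mathbb P(\xi>m(1-v))+\mu(mv,mu]}{S(m)} .$$

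If $u<0$, then $H_m(v)\to d|u|^{-\alpha}+\Delta(v)$ uniformly on $v\le u$. Write

$$\Delta(v)=|v|^{-\alpha}\Big[r\Big(\frac{|v|}{1+|v|}\Big)^\alpha-d\Big].$$

The bracket is nondecreasing in $|v|$, so $\Delta(v)<0$ implies $\Delta(u)\le\Delta(v)$. Since $\Delta(-\infty)=0$, we get $\inf_{v\le u}\Delta(v)=\min(0,\Delta(u))$. This gives the limit $b(u)$.

If $u>0$, the function $H_m$ behaves as follows.

- On $[\varepsilon,\min(u,1-\varepsilon)]$, it converges uniformly to $r(1-v)^{-\alpha}+v^{-\alpha}-u^{-\alpha}$.
- For $v\le\varepsilon$, it is at least $\varepsilon^{-\alpha}-u^{-\alpha}-o(1)$.
- When $u>1$, it is at least $H_m(1-\varepsilon)-O(\varepsilon)-o(1)$ on $[1-\varepsilon,1+\varepsilon]$, and it tends uniformly to infinity on $[1+\varepsilon,u]$.

Letting $\varepsilon\downarrow0$ completes the proof of (8).

The ratios in (8) are monotone in $u$, hence locally bounded uniformly in large $m$. Their tails are controlled by $A_m\le S$, by $B_m(t)\le\mathbb P(\xi>m-t)$ and by (F2). Therefore

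$$\frac{\Psi_m(km)}{mS(m)}\to\psi(k):=\int_k^\infty a-\int_{-\infty}^kb .$$

The function $\psi$ is continuous and strictly decreasing. It tends to $+\infty$ at $-\infty$, because $a$ is positive and nonincreasing. It tends to $-\infty$ at $+\infty$, because $b(u)\ge1-u^{-\alpha}$ for $u>1$. So it has a unique zero $\kappa$, and Theorem 1 gives $L(m)/m\to\kappa$. Theorem 2, with $f=L+1$ for large $m$, gives a coupling with $\liminf e_\pi(m)/m=\kappa$.

**Part 2.** *A pointwise inequality.* The functions $\Gamma$ and $\Lambda$ are continuous. Choose $c'>c$, $r'>r$ and $d'>d$ with $\Lambda(r',d')<\Gamma(c')$.

The function $\Gamma$ is convex and bounded, hence nonincreasing. A supporting line at $c'$ gives

$$\phi(z)\le1,\qquad\phi(z)\ge k_1-k_2z,\qquad k_2\ge0,\qquad k_1-k_2c'=\Gamma(c').$$

The function $v(1-v)^{\alpha-1}$ is concave and increasing on $[0,\gamma]$, and is maximal at $\gamma$. So $z\mapsto\Lambda(1,z)$ is concave and nondecreasing, and vanishes at $0$. Also, $\Lambda$ is homogeneous of degree one. A supporting line at $z=d'/r'$ thus gives $k_3,k_4\ge0$ such that $\Lambda(y,z)\le k_3y+k_4z$ for all $y,z\ge0$, with equality at $(r',d')$.

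For $g>0$, we have $g(g+x)_+^{\alpha-1}\ge g^\alpha\phi(x_-^\alpha/g^\alpha)$. For $g\le0$, we have $g(g+x)_+^{\alpha-1}\ge-\Lambda(x_+^\alpha,g_-^\alpha)$. Hence, for all real $g$ and $x$,

$$g(g+x)_+^{\alpha-1}\ge k_1g_+^\alpha-k_2x_-^\alpha-k_3x_+^\alpha-k_4g_-^\alpha.\tag{9}$$

Moreover, $\delta:=k_1-k_2c-k_3r-k_4d\ge\Gamma(c')-\Lambda(r',d')>0$.

*Averaging over thresholds.* Fix a coupling and $T>1$. Put $(g,x)=(G,\xi)/m$ and $N=\max(|g|,|x|)$. With $h(y)=(\min(y_+,T)^{\alpha-1}-1)_+$, define

$$X_m=(\alpha-1)\int_1^Tz^{\alpha-2}\,\mathbb E[g;g+x>z]\,dz=\mathbb E[g\,h(g+x)].$$

Call a quantity *an error* if the limit superior of its absolute value divided by $S(m)$ is bounded independently of $T$. By (1) and (F2), there is a constant $K$ such that for each $y>0$,

$$\limsup_m\frac{\mathbb P(N>y)}{S(m)}\le Ky^{-\alpha},\qquad\limsup_m\frac{\mathbb E[N;N>y]}{S(m)}\le Ky^{1-\alpha}.$$

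Let $W=\{1/2<N\le T/2\}$, and split the expectation into three regions.

- On $\{N\le1/2\}$, we have $h(g+x)=0$.
- On $\{N>T/2\}$, we have $|g\,h(g+x)|\le NT^{\alpha-1}$, which contributes an error.
- On $W$, we have $|h(g+x)-(g+x)_+^{\alpha-1}|\le1$, and $\mathbb E[N;W]$ is an error.

So $X_m=\mathbb E[g(g+x)_+^{\alpha-1};W]$ up to an error.

Let $Z$ be one of $g_+,x_-,x_+,g_-$. Then $\mathbb E[Z^\alpha;W]$ differs from $\mathbb E[Z^\alpha;1/2<Z\le T/2]$ by at most

$$2^{-\alpha}\mathbb P(N>1/2)+(T/2)^\alpha\mathbb P(N>T/2),$$

which is an error. Divided by $S(m)$, the second expectation tends to $\alpha\log T$ times $1$, $c$, $r$ or $d$, respectively. By (9),

$$\liminf_mX_m/S(m)\ge\alpha\delta\log T-K',$$

with $K'$ independent of $T$. Fix $T$ so large that the right side is positive.

Now $\mathbb E[g;g+x>z]=m^{-1}e_\pi(mz)\,\mathbb P(M>mz)$, and $\mathbb P(M>m)=O(S(m))$. So $\limsup e_\pi(m)/m\le0$ would give $\limsup X_m/S(m)\le0$, a contradiction.

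**Part 3.** Here $\Lambda(r,d)>0$, so $r,d>0$. Since $\Gamma(c)<\Lambda(r,d)$, there are weights $w_1,w_2\ge0$ and points $z_1,z_2\ge0$ with

$$w_1+w_2=1,\qquad w_1z_1+w_2z_2=c,\qquad w_1\phi(z_1)+w_2\phi(z_2)<\Lambda(r,d).$$

If $c>0$, move the $z_i$ slightly towards $c$ to make them positive, and put $y_i=z_i/c$. If $c=0$, take $z_i=0$ and $y_i=1$. In both cases, $w_1y_1+w_2y_2=1$. Let $w=\min(d^\gamma,\gamma r^\gamma)$ and $y_3=w^\alpha/d\le1$.

Form three families of pairs $(G,\xi)$:

$$\big(Q(u),\,-Q_{-\xi}(u/y_i)\big),\quad0<u<\varepsilon y_i,\quad\text{with measure }w_i\,du\quad(i=1,2),$$

$$\big(-Q_{-G}(u/y_3),\,Q_\xi(u)\big),\quad0<u<\varepsilon,\quad\text{with measure }du.$$

Take $\varepsilon$ so small that all arguments of quantile functions are below $1/2$.

The first two families use exactly the bottom mass $\varepsilon$ of $\nu$. They use part of the upper half of $\mu$, including all of its top mass $\varepsilon\min(y_1,y_2)$. The third family uses exactly the top mass $\varepsilon$ of $\nu$, and part of the lower half of $\mu$. We can therefore complete them to a coupling. The unused marginals are bounded above, so the added part misses $\{M>m\}$ for large $m$.

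By (F3), in each family $G/Q(u)\to g$ and $M/Q(u)\to s$ as $u\to0$. Here $(g,s)=(1,1-z_i^\gamma)$ in the first two families, and $(g,s)=(-w,r^\gamma-w)$ in the third.

Fix a small $\eta>0$ and let $m$ be large. If $s>0$, the event $\{M>m\}$ lies between the two sets $\{Q(u)>m/(s\mp\eta)\}$. If $s\le0$, it is contained in $\{Q(u)>m/\eta\}$. By (F2), each family contributes its weight times

$$\big(g\,s_+^{\alpha-1}+o(1)\big)\frac{mS(m)}{1-\gamma}$$

to $\mathbb E[G;M>m]$. Summing gives

$$\mathbb E[G;M>m]\sim\big(w_1\phi(z_1)+w_2\phi(z_2)-\Lambda(r,d)\big)\frac{mS(m)}{1-\gamma}.$$

The constant is negative and $\mathbb P(M>m)=O(S(m))$. Hence $\limsup e_\pi(m)/m<0$. ∎

### A.6 Proof of Theorem 5

Translating $G$ multiplies $R$ by $1+o(1)$, so assume $\operatorname{ess\,inf}G=0$.

**All couplings.** By the assumption on the left tail, there are $v\ge2$ and $\delta>0$ such that, for large $m$,

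$$D_m(vm)=S(vm)-\mathbb P(\xi<-(v-1)m)\ge\delta S(m).$$

By (3), $\Pi_\infty=\Pi$. For fixed $\lambda>0$ and large $m$, (3) also gives

$$\mathbb E[G-\lambda;M>m]\ge\delta mS(m)-\lambda\,\mathbb P(\xi>m-\lambda).$$

Thus $e_\pi(m)\le\lambda$ forces $R(m-\lambda)\ge(\delta+o(1))/\lambda$. This proves the "if" part of statement 1 and the "only if" part of statement 2. Letting $\lambda\downarrow0$ proves the "only if" part of statement 3.

**The countermonotone coupling.** Let $V$ be uniform on $(0,1)$, and let $q$ be the nondecreasing quantile function of $\xi$. Take $G=Q(V)$ and $\xi=q(V)$.

Fix $\varepsilon>0$. On $\{G>\varepsilon\}$ we have $V<S(\varepsilon)<1$, so $\xi\le K_\varepsilon:=q(S(\varepsilon))<\infty$. Also $\mathbb P(M>m)\ge\mathbb P(\xi>m)$, since $G\ge0$. By (F2), whenever $R(m)>0$,

$$0\le e_\pi(m)\le\varepsilon+\frac{\mathbb E[G;G>m-K_\varepsilon]}{\mathbb P(\xi>m)}=\varepsilon+\frac{1+o(1)}{(1-\gamma)R(m)} .$$

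If $\limsup R>0$, then $e_\pi$ does not diverge. If $\liminf R>0$, it is eventually bounded. If $R\to\infty$, it tends to $0$. These are the three remaining implications. ∎

### A.7 Proof of Theorem 6

Let $Z$ be standard normal, with density $\varphi$ and tail $\bar\Phi$. Assume first that $\tau<\sigma$, and put $z=m/(\sigma-\tau)$.

**Lower bound.** Fix $k<\sigma-2\tau$, so that $\beta=(\sigma-\tau-k)/\tau>1$. Choose $\varepsilon>0$ with $1+\varepsilon<\beta$. At $s=(1+\varepsilon)\sigma z$,

$$D_m(s)=\bar\Phi((1+\varepsilon)z)-\bar\Phi((1+\varepsilon\sigma/\tau)z)\sim\bar\Phi((1+\varepsilon)z).$$

In particular, $\Pi_\infty=\Pi$. Moreover,

$$\int_{kz}^\infty A_m\ge(s-kz)D_m(s)=e^{-((1+\varepsilon)^2+o(1))z^2/2},$$

$$\int_{-\infty}^{kz}B_m\le\tau\int_{\beta z}^\infty\bar\Phi=e^{-(\beta^2+o(1))z^2/2}.$$

So $\Psi_m(kz)>0$ for large $m$. By Theorem 1, $\liminf L(m)/m\ge(\sigma-2\tau)/(\sigma-\tau)$. This settles the case $\sigma>2\tau$.

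**Upper bound.** Fix a nonzero $\rho\in(\sigma-2\tau,\sigma)$. Then $|\rho|<\sigma$. Comparing densities, the law of $\rho Z$ on $\{Z>z_0\}$ is dominated by $\mu$ for large $z_0>0$. Form two families of pairs:

- $(G,\xi)=(\rho Z,\tau Z)$ on $\{Z>z_0\}$;
- all the remaining mass of $\mu$ on $(0,\infty)$, paired with $\xi=-\tau G/\sigma$.

They use opposite halves of $\nu$, so they can be completed to a coupling. The unused marginals are bounded above.

The second family contributes at most $\bar\Phi(z)$ to $\mathbb P(M>m)$, and at most $\sigma\varphi(z)$ to $\mathbb E[G;M>m]$. Since $\rho+\tau>\sigma-\tau$, both are $o(\bar\Phi(m/(\rho+\tau)))$. The first family therefore dominates, and

$$e_\pi(m)\sim\frac{\rho}{\rho+\tau}\,m .$$

Letting $\rho\downarrow\sigma-2\tau$ gives the limit of $L(m)/m$. If $\sigma<2\tau$, a negative $\rho$ gives the strong law. When $\tau\ge\sigma$, the same coupling works with any $\rho\in(-\sigma,0)$, because $M\le0$ on the second family.

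**The case $\sigma=2\tau$.** Modify the first family by pairing $\xi=\tau Z$, on $\{Z>z_0\}$, with a part of $\mu|_{[1,2]}$ of the same mass. Now $z=m/\tau$, and $\mathbb P(M>m)\ge\bar\Phi(z-1/\tau)$ for large $m$. Hence

$$e_\pi(m)\le2+\frac{\sigma\varphi(z)}{\bar\Phi(z-1/\tau)}=2+o(1),$$

which is the weak law. ∎
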